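# A SHORT PROOF OF THE BOUNDARY OPTIMALITY OF TRIANGULAR WEIGHTS

Claude

*Autonomous unpublished manuscript*

Cheng, Fan and Marron (1997) found that, among nonnegative Lipschitz weight functions, the triangular weight minimizes the asymptotic mean squared error of local polynomial fitting at an endpoint, whatever the degree of the fit and the order of the derivative. We give a short, self-contained proof of this theorem, including the value of the minimum. The idea is that the equivalent kernel of the triangular weight is the nearest point to a fixed polynomial, among kernels on a bounded interval with the required moments and number of sign changes. The proof of optimality needs no explicit coefficients, and one partial fraction identity gives all the constants. The argument covers all bounded measurable nonnegative weights whose moment matrix exists and is invertible.

*Key words and phrases.* Boundary kernel, equivalent kernel, local polynomial fit, nearest point, sign changes.

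## 1. Introduction.

A local polynomial smoother can be used without modification at an endpoint of the design. Once the degree $p$ of the fit and the order $\nu$ of the derivative are fixed, and the bandwidth is optimized, only the weight function remains to be chosen. The main result of Cheng, Fan and Marron (1997), their Theorem 2, says that the triangular weight is the best nonnegative Lipschitz choice for all $0\le\nu\le p$, and evaluates the resulting error constant.

Problems of this kind have a long history. Hodges and Lehmann (1956) and Epanechnikov (1969) solve the basic problem for nonnegative kernels. Gasser, Müller and Mammitzsch (1985) and Granovsky and Müller (1989) study higher order interior kernels under a restriction on the number of sign changes. Berlinet (1993) approaches optimal kernels through projections in $L^2$. Sidorenko and Riedel (1993) show that a linear estimator with the right moments is a local polynomial fit of degree $p$ with nonnegative weights exactly when its kernel has at most $p$ sign changes. They also obtain the triangular weight at an endpoint when $p=\nu+1$, using Legendre expansions.

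The only earlier proof for all $p$ and $\nu$ that we know is the original one. It minimizes over weight functions, on which the criterion depends through a matrix inverse. It extracts a Lipschitz minimizer, perturbs its equivalent kernel, counts the roots of the perturbed kernel, and rebuilds a nonnegative Lipschitz weight from it. The constants then come from a Legendre expansion and three telescoping sums of factorials.

We keep the plan of producing a minimizer and then identifying it, but apply it to a simpler problem: minimizing the $L^2$ distance to one fixed polynomial. Weak compactness then suffices for existence, and no weight function has to be rebuilt. The minimizer is identified by noting that a sign change can be moved freely across an interval on which the kernel vanishes. The Legendre calculation is replaced by a rational function whose zeros and poles are known in advance. No result from the papers above is used in the proofs.

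Section 2 sets up the criterion, and Section 3 states the theorem and its nearest point form. Some remarks follow in Section 4. Section 5 gives the proofs, and the constants are computed in the Appendix.

## 2. Mean squared error at an endpoint.

Fix integers $0\le\nu\le p$, and put

$$
\varepsilon=(-1)^{p-\nu},\qquad m=p+1-\nu,\qquad r=\frac{2m}{2p+3},\qquad s=\frac{2\nu+1}{2p+3},
$$

so that $r+s=1$. Let $\Pi_p$ be the space of real polynomials of degree at most $p$. Relations between measurable functions are understood to hold almost everywhere. The endpoint is $0$, so only the values of the weight on $[0,\infty)$ matter.

**Condition 1.** The weight function $K$ is nonnegative, bounded and measurable, and $0<\int_0^\infty(1+t^{2p})K(t)\,dt<\infty$.

Under this condition the matrix $S=(\int_0^\infty t^{i+j}K)_{0\le i,j\le p}$ is positive definite. Hence there is exactly one $P_K\in\Pi_p$ for which $L=P_KK$ satisfies

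$$
\int t^jL(t)\,dt=\delta_{j\nu},\qquad j=0,\dots,p. \tag{1}
$$

The function $K^*=P_KK$ is the *equivalent kernel* of $K$. An integrable Lipschitz function is bounded, so Condition 1 holds for every nonnegative Lipschitz weight for which $S$ exists and is invertible.

Define

$$
B(K)=\int_0^\infty t^{p+1}K^*(t)\,dt,\qquad V(K)=\int_0^\infty K^*(t)^2\,dt,\qquad T(K)=|B(K)|^{2\nu+1}V(K)^m .
$$

Here $0<V(K)<\infty$. Since $K^*$ has one sign for large $t$, the integral $B(K)$ exists, though it may be infinite.

The statistical meaning of $T$ is as follows. Let $f$ be the regression function, $g_X$ the design density, $\sigma^2$ the conditional variance and $n$ the sample size. Under the regularity conditions of Cheng, Fan and Marron (1997), the asymptotic mean squared error for $f^{(\nu)}(0)$ at the best bandwidth is

$$
\gamma\,T(K)^{2/(2p+3)}\,|f^{(p+1)}(0)|^{2s}\left(\frac{\sigma^2(0)}{n g_X(0)}\right)^r,
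\qquad \gamma=\nu!^2\,r^{-r}s^{-s}(p+1)!^{-2s}.
$$

The problem is therefore to minimize $T$.

## 3. Optimal weight function and nearest points.

### 3.1. *The optimal weight.*

Let $K_0(t)=(1-t)I_{[0,1]}(t)$. The following result contains Theorem 2 of Cheng, Fan and Marron (1997).

**Theorem 1.** *For all $0\le\nu\le p$ and every $K$ satisfying Condition 1,*

$$
T(K)\ge T(K_0)=(\theta/\gamma)^{(2p+3)/2},
$$

*where*

$$
\theta=\frac{2p+3}{2\nu+1}\left(\frac{(p+\nu+2)!}{(p-\nu+1)!\,\nu!}\right)^2\left(\frac{r}{2(p+\nu+2)}\right)^r\left(\frac{(p+1)!}{(2p+3)!}\right)^{2s}. \tag{2}
$$

*If $K$ is continuous or has bounded support, equality holds exactly when $K(t)=\alpha K_0(t/c)$ for some $\alpha,c>0$.*

### 3.2. *A nearest point problem.*

Let $0<A\le\infty$. Call a function $L$ on $(0,A)$ *admissible* if it satisfies (1) and $PL\ge0$ for some nonzero $P\in\Pi_p$. Any such $P$ is a *sign polynomial* of $L$. Its existence expresses that $L$ has at most $p$ sign changes. Every equivalent kernel is admissible, because $P_KK^*=P_K^2K\ge0$.

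Consider the polynomial

$$
G(t)=(1-t)P_{K_0}(t),\qquad\text{so that}\qquad K_0^*=G\,I_{[0,1]}.
$$

**Theorem 2.** *Let $1<A<\infty$. Among the admissible functions in $L^2(0,A)$, the unique one nearest to $G$ is $K_0^*$.*

Two admissible functions with the same $(p+1)$th moment have the same inner product with $G$. The one nearer to $G$ therefore has the smaller norm. This is how Theorem 2 yields Theorem 1.

## 4. Concluding remarks.

Apart from defining $K^*$, nonnegativity of the weight is needed only to supply a sign polynomial. Lipschitz continuity plays no part in the inequality. In the original argument it is used to make the optimal weight vanish at the end of its support. Here that property follows from optimality.

The nearest point form also avoids two steps that are asserted without full justification in the original argument. One is the extraction of a norm convergent subsequence, with Lipschitz limit, from weak compactness. The other is the claim that a small additive perturbation of the optimal kernel has at most $p$ roots, although that kernel is not bounded away from zero.

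The minimax results of Cheng, Fan and Marron (1997) are separate statements and are not reproved here.

## 5. Proofs.

We begin with two elementary lemmas. The first is a form of the familiar principle that vanishing moments force sign changes [see Müller (1985)].

**Lemma 1.** *Let $L$ be admissible on $(0,A)$, where $A\le\infty$. Every sign polynomial of $L$ is a positive multiple of a polynomial*

$$
\omega(t)=\varepsilon\prod_{i=1}^p(t-\tau_i),\qquad 0<\tau_1<\dots<\tau_p<A. \tag{3}
$$

*Moreover, $0<\varepsilon\int t^{p+1}L\le\infty$.*

**Proof.** Let the sign polynomial $P$ change sign in $(0,A)$ at $\tau_1<\dots<\tau_d$, where $d\le p$. Choose $\omega=\pm\prod_{i=1}^d(t-\tau_i)$ to have the sign of $P$ on $(0,A)$. Then $\omega L$ is nonnegative and is not the zero function.

The coefficients $\omega_0,\dots,\omega_d$ of $\omega$ alternate in sign, because its zeros are positive. Put $\omega_{-1}=0$. By (1), $\omega_\nu=\int\omega L>0$, and so $\omega_{\nu-1}\le0$. If $d<p$, then (1) also gives $0<\int t\omega L=\omega_{\nu-1}$, a contradiction.

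Thus $d=p$, so $P$ is a positive multiple of $\omega$, and alternation gives $\omega_p=\varepsilon$. Finally,

$$
\varepsilon\int t^{p+1}L=\int t\omega L-\omega_{\nu-1}>0. \qquad\square
$$

Applied to $K_0^*$, Lemma 1 shows that $G$ has degree $p+1$ and leading coefficient $-\varepsilon\lambda$ for some $\lambda>0$.

The second lemma is a Lagrange multiplier rule of a type well known in constrained approximation [see Micchelli, Smith, Swetits and Ward (1985)]. From now on $A$ is finite and $\|\cdot\|$ is the norm of $L^2(0,A)$.

**Lemma 2.** *Let $L$ be nearest to $G$ among the admissible functions in $L^2(0,A)$. There is a polynomial $R\in G+\Pi_p$ such that*

$$
L=R\,I_{\{PR>0\}}\quad\text{for every sign polynomial }P\text{ of }L. \tag{4}
$$

**Proof.** Fix $P$, and let $\mathcal C$ be the convex cone $\{U\in L^2(0,A):PU\ge0\}$. Write $\mu(U)=(\int t^jU)_{j=0}^p$. The function

$$
\phi(y)=\inf\{\|U-G\|^2:\ U\in\mathcal C,\ \mu(U)=y\},\qquad y\in\mathbb R^{p+1},
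$$

is convex, and $\phi(\mu(L))=\|L-G\|^2$.

It is also finite near $\mu(L)$. Indeed, $L+|L|q\in\mathcal C$ for all small $q\in\Pi_p$. The linear map $q\mapsto\mu(|L|q)$ from $\Pi_p$ to $\mathbb R^{p+1}$ is invertible, since $\int|L|q^2>0$ for $q\neq0$.

Hence $\phi$ has a subgradient at $\mu(L)$. This gives a $q\in\Pi_p$ with

$$
\|U-G\|^2\ge\|L-G\|^2+2\int q\,(U-L)\qquad\text{for all }U\in\mathcal C.
$$

With $R=G+q$, the inequality reads $\|U-R\|\ge\|L-R\|$. Minimizing pointwise over $\mathcal C$ gives $L=R\,I_{\{PR>0\}}$. The polynomial $R$ does not depend on $P$, because it agrees with $L$ on the set $\{L\ne0\}$, which has positive measure. $\square$

**Proof of Theorem 2.**

*Step 1: a nearest point exists.* Take a minimizing sequence $L_k$ of admissible functions, with sign polynomials $P_k$ normalized by $\max_{[0,A]}|P_k|=1$. Along a subsequence, $L_k\to L$ weakly in $L^2(0,A)$ and $P_k\to P\neq0$ uniformly. Then $L$ satisfies (1), and $\int_EPL=\lim\int_EP_kL_k\ge0$ for every measurable $E\subset(0,A)$. So $L$ is admissible. It is a nearest point because the norm is weakly lower semicontinuous.

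Now let $L$ be any nearest point. Take a sign polynomial $\omega$ as in (3), and take $R$ as in (4).

*Step 2: $R$ vanishes at each $\tau_i$.* Suppose $R(\tau_i)\ne0$. Then $\omega R$ changes sign at $\tau_i$, so it is negative on an open interval $J\subset(0,A)$ with endpoints $\tau_i$ and some $\tau'$. By (4), $L=0$ on $J$.

Replace the factor $t-\tau_i$ of $\omega$ by $t-\tau'$. This reverses the sign on $J$ and nowhere else, so the result $\tilde\omega$ is another sign polynomial of $L$. But $\tilde\omega R>0$ on $J$, and (4) now gives $L=R\ne0$ on $J$. This is a contradiction.

Thus $\omega$ divides $R$. As $R$ and $G$ have the same leading coefficient, $R(t)=\lambda(c-t)\omega(t)$ for some real $c$. Put $b=\min(c,A)$. Then

$$
L=R\,I_{(0,b)}\qquad\text{and}\qquad \varepsilon R(b)=\lambda(c-b)\prod_{i=1}^p(b-\tau_i)\ge0. \tag{5}
$$

The first assertion is (4), and it forces $b>0$. The second holds because either $b=c$, or $b=A<c$ and $b$ exceeds every $\tau_i$.

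*Step 3: $b\le1$.* Suppose $b>1$, and put

$$
D(t)=b^{\nu+1}R(bt)-G(t).
$$

Both $b^{\nu+1}R(bt)$ and $G(t)$ satisfy (1) on $(0,1)$, so $D$ is orthogonal to $\Pi_p$ there. It has degree $p+1$ and leading coefficient $-\varepsilon\lambda(b^{p+\nu+2}-1)$.

The polynomial $D$ must change sign $p+1$ times in $(0,1)$. Otherwise some $q\in\Pi_p$ would have the sign of $D$ there, giving $\int_0^1qD>0$. All zeros of $D$ thus lie in $(0,1)$, so $D(1)$ has the sign of the leading coefficient, that is, $\varepsilon D(1)<0$. However, $G(1)=0$ and (5) give $\varepsilon D(1)=b^{\nu+1}\varepsilon R(b)\ge0$. Hence $b\le1$.

It follows that $L$ vanishes on $(1,A)$, and so

$$
\|L-G\|^2=\int_0^1(L-G)^2+\int_1^AG^2=\|L-K_0^*\|^2+\|K_0^*-G\|^2 .
$$

Since $K_0^*$ is admissible and $L$ is a nearest point, $L=K_0^*$. $\square$

**Proof of Theorem 1.** The weight $\alpha K(t/c)$ has equivalent kernel $c^{-\nu-1}K^*(t/c)$. This change multiplies $B$ by $c^m$ and $V$ by $c^{-2\nu-1}$, and leaves $T$ unchanged.

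Suppose first that $K$ has bounded support. By Lemma 1, $B(K)$ and $B(K_0)$ are nonzero and have the same sign, so we may rescale $K$ to make them equal. Choose $A>1$ beyond the support of $K$. Then $\int K^*G=\int K_0^*G$, and Theorem 2 gives

$$
V(K)-V(K_0)=\|K^*-G\|^2-\|K_0^*-G\|^2\ge0. \tag{6}
$$

Hence $T(K)\ge T(K_0)$.

For general $K$ we may assume that $B(K)$ is finite, since otherwise $T(K)=\infty$. By Lemma 1, $P_K$ has degree exactly $p$, so $\int t^{2p+1}K<\infty$. Where $S$ is invertible, $T$ is a continuous function of the moments of $K$ up to order $2p+1$ and those of $K^2$ up to order $2p$. Therefore

$$
T(K)=\lim_{A\to\infty}T(KI_{[0,A]})\ge T(K_0).
$$

This proves that $K_0$ is optimal. The value of $T(K_0)$ is found in the Appendix.

It remains to treat equality. If $K$ has bounded support, equality in (6) gives $K^*=K_0^*$. Then $P_K$ and $P_{K_0}$ have the same sign on $(0,1)$, where $P_{K_0}$ changes sign $p$ times by Lemma 1 with $A=1$. They are therefore positive multiples of each other, and so are $K$ and $K_0$.

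Finally, let $K$ be continuous and attain equality. We show that its support is bounded. Write $L=K^*$, and let $u$ be any bounded measurable function with $\int t^jLu=0$ for $0\le j\le p+1$. For small $|\eta|$, the weight $K(1+\eta u)$ has equivalent kernel $L(1+\eta u)$ and the same value of $B$. Minimality at $\eta=0$ gives $\int L^2u=0$.

By linear algebra, $L^2=RL$ for some nonzero $R\in\Pi_{p+1}$. For large $t$, the continuous function $L/R$ takes only the values $0$ and $1$, so it is constant. The constant is $0$ because $L$ is integrable. Thus $K$ has bounded support, and the previous case applies. $\square$

## APPENDIX

**Calculation of $K_0^*$ and of $T(K_0)$.** We use the partial fraction device familiar from Cauchy matrices and Müntz–Legendre polynomials [see Borwein, Erdélyi and Zhang (1994)]. Write $G(t)=\sum_{j=0}^{p+1}g_jt^j$, and consider the rational function

$$
M(z)=\sum_{j=0}^{p+1}\frac{g_j}{z+j+1},
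$$

which equals $\int_0^1t^zG(t)\,dt$ for $z\ge0$. Over the common denominator, its numerator has degree at most $p$, because $\sum g_j=G(1)=0$. By (1), the numerator vanishes at the $p$ integers $i\ne\nu$ in $\{0,\dots,p\}$, and $M(\nu)=1$. These facts determine $M$:

$$
M(z)=\varepsilon m a\,\frac{\prod_{0\le i\le p,\ i\ne\nu}(z-i)}{\prod_{j=0}^{p+1}(z+j+1)},\qquad a=\frac{(p+\nu+2)!}{\nu!^2\,m!}.
$$

The value at $z=p+1$ and the residue at $z=-j-1$ are

$$
B(K_0)=\varepsilon a\,\frac{(p+1)!^2}{(2p+3)!},\qquad
g_j=\frac{(-1)^{j+\nu}\,ma\,(p+j+1)!}{j!^2\,(p+1-j)!\,(j+\nu+1)}.
$$

Using (1) once more,

$$
V(K_0)=\int_0^1G^2=g_\nu+g_{p+1}B(K_0)
=\frac{ma^2}{p+\nu+2}\left(\frac1{2\nu+1}-\frac1{2p+3}\right)
=\frac{a^2r^2}{2s(p+\nu+2)}.
$$

Since $r+s=1$, we obtain

$$
\gamma\,T(K_0)^{2/(2p+3)}=\gamma\,|B(K_0)|^{2s}V(K_0)^r
=\frac{(\nu!\,a)^2}{s}\left(\frac{r}{2(p+\nu+2)}\right)^r\left(\frac{(p+1)!}{(2p+3)!}\right)^{2s}.
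$$

This is the constant $\theta$ in (2). $\square$
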